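\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\lw}{\mathrm{LW}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\spend}{\mathrm{spend}}
\newcommand{\rand}{\text{\textsc{Rand}}}
\newcommand{\E}{\mathbf{E}}

\title{Randomization Beats VCG for Two Auto-bidders: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auto-bidders maximize value subject to a constraint on their return on spend. Consider the standard single-slot model, in which each bidder scales all of its values by one multiplier of at least $1$. Mehta (2022) proved that with two bidders a truthful randomized auction $\rand(\alpha,p)$ has price of anarchy (PoA) about $1.896$, against $2$ for VCG. His proof sorts the queries into four classes and solves a factor-revealing linear program. We prove the same theorem, on its whole parameter range, by a charging argument of a few lines. The argument treats all queries alike and uses the constraint of only one bidder, the one with the larger multiplier. It applies to all $\alpha$ and $p$, and a small addition shows that $\rand(1+\sqrt2,\frac12)$ has PoA exactly $1+1/\sqrt2\approx1.707$ for two bidders. We also give a short proof of Mehta's companion result: as the number of bidders grows, every anonymous truthful auction has approximate equilibria with at most $\frac12+o(1)$ of the optimal welfare.
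\end{abstract}

\section{Introduction}

An auto-bidding agent bids for an advertiser in many auctions at once. It tries to win as much value as it can while keeping the advertiser's total spend below the total target-weighted value won. Aggarwal, Badanidiyuru and Mehta~\cite{ABM19} showed that when such agents meet in second-price (VCG) auctions, the equilibrium welfare is at least half of the optimum, and that two bidders suffice to make this tight. Mehta~\cite{Meh22} then found that with two bidders one can beat the factor $2$ while seeing nothing but the bids. His auction $\rand(\alpha,p)$ gives the query to the lower bidder with probability $p$ whenever the bids are within a factor $\alpha$ of each other.

The analysis in~\cite{Meh22} divides the queries into four classes according to the ratio of the bids. It bounds the allocation and the spend in each class, collects these bounds in a linear program, and exhibits a dual solution whose feasibility rests on a quadratic and a cubic inequality in $\alpha$. In this paper we ask: \emph{is there a direct reason why the auction works?}

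\subsection{Results}

We use the model of~\cite{Meh22} throughout: each query has one slot, and each bidder bids its values times a multiplier of at least $1$. Write $s=p\alpha+(1-2p)+p/\alpha$.

Our main result ({\bf Theorem~\ref{thm:main}}) is a short proof that, for two bidders and all $\alpha\ge1$ and $p\in(0,\frac12]$,
\[
\text{the PoA of $\rand(\alpha,p)$ is at most }\max\Bigl\{\alpha,\;1+\frac1s\Bigr\}.
\]
For $p=\frac25$ and $1\le\alpha\le\frac{1+\sqrt{85}}6$ this is exactly the main theorem of~\cite[Theorem~1]{Meh22}. The proof needs no classes of queries, no linear program and no polynomial inequalities. Its new ingredient is to treat the two bidders differently according to the order of their \emph{multipliers}.

The remaining results are not needed for the main one. We recall Mehta's example ({\bf Theorem~\ref{thm:tight}}), which shows that the bound is tight whenever $\alpha\le1+1/s$. We then show that $\rand(1+\sqrt2,\frac12)$ has PoA exactly $1+1/\sqrt2\approx1.707$ for two bidders ({\bf Theorem~\ref{thm:better}}). The best earlier bound we know for a truthful auction in this setting is $1.896$.

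Finally, we reprove the impossibility result~\cite[Theorem~5]{Meh22} ({\bf Theorem~\ref{thm:many}}). Every anonymous truthful auction for $k+1\ge3$ bidders has, on some instance, an approximate equilibrium with at most $\frac12+4/\sqrt k$ of the optimal welfare. We do not need the assumption of~\cite{Meh22} that a lone bidder reaches its highest winning probability at a finite bid.

\subsection{Related Work}

The closest work is~\cite{Meh22}, which is the source of the auction, the weight $1/s$ on spend, the tight example, and the plan of the many-bidder construction. The idea of covering a misallocated query by the price paid for it goes back to~\cite{ABM19}. We describe $\rand(\alpha,p)$ as a mixture of weighted second-price auctions. This is in the spirit of the threshold auctions of Allouah and Besbes~\cite{AB20}, a connection already noted in~\cite{Meh22}.

Liaw, Mehta and Perlroth~\cite{LMP23} obtain a PoA of $1.8$ for two bidders with a non-truthful randomized first-price auction. Their analysis also goes through classes of queries and a dual program. They also extend the impossibility result to non-truthful auctions, under assumptions on the prices. Liaw, Mehta and Zhu~\cite{LMZ23} obtain $1.5$ for the randomized first-price auction when the bidders are restricted to uniform bidding. Deng, Mao, Mirrokni and Zuo~\cite{DMMZ21} beat the factor $2$ by letting the auction see the values. See~\cite{Survey24} for a survey.

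\section{Preliminaries}

\subsection{Auto-bidding and equilibria}

An instance has finitely many bidders and queries, and each query is sold in a separate single-slot auction. Let $v_{ij}\ge0$ be the value of query $j$ to bidder $i$. We absorb the bidder's target (tCPA or tROAS) and the click-through rate into $v_{ij}$, so that values, bids and prices are all in money per impression. As in~\cite{ABM19,Meh22}, bidder $i$ chooses a \emph{multiplier} $\mu_i\ge1$ and bids $\mu_iv_{ij}$ on query $j$.

Let $\lw(i)$ be the expected total value won by bidder $i$, and let $\spend(i)$ be its expected total payment. The bidder maximizes $\lw(i)$ subject to the \emph{tCPA constraint} $\spend(i)\le\lw(i)$. The \emph{liquid welfare}~\cite{DL14,ABM19} and its optimal value are
\[
\lw=\sum_i\lw(i),\qquad \opt=\sum_j\max_iv_{ij}.
\]

\begin{definition}
Let $\Delta,\gamma\ge0$. Given the other bids, a multiplier is \emph{feasible} for bidder $i$ if it results in $\spend(i)\le(1+\gamma)\lw(i)$. The multipliers $\mu_i\ge1$ form a \emph{$(\Delta,\gamma)$-equilibrium} if each is feasible and no bidder $i$ can raise $\lw(i)$ by more than $\Delta$ by switching to another feasible multiplier.
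\end{definition}

An \emph{equilibrium} is a $(0,0)$-equilibrium. The \emph{price of anarchy} is the supremum of $\opt/\lw$ over all instances and their equilibria.

\subsection{The auction $\rand(\alpha,p)$}

\begin{definition}[\cite{Meh22}]\label{def:rand}
Let $\alpha\ge1$, $p\in(0,\frac12]$ and $s=p\alpha+(1-2p)+p/\alpha$. Name the two bids so that $b_1\ge b_2$.
\begin{itemize}
\item If $b_1\ge\alpha b_2$, bidder 1 wins and pays $sb_2$.
\item Otherwise bidders 1 and 2 win with probabilities $1-p$ and $p$, and their expected payments are $(1-2p+p/\alpha)b_2$ and $pb_1/\alpha$.
\end{itemize}
\end{definition}

Here is an equivalent description, valid whichever bid is higher. Draw $R$ equal to $1/\alpha$, $1$ or $\alpha$ with probabilities $p$, $1-2p$ and $p$, and \emph{compare $b_1$ with $Rb_2$}:
\begin{equation}\label{eq:R}
\text{if $b_1>Rb_2$, bidder 1 wins at price $Rb_2$;}\qquad
\text{if $b_1<Rb_2$, bidder 2 wins at price $b_1/R$.}
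\end{equation}
When $b_1=Rb_2$, the bidder that Definition~\ref{def:rand} names as the higher one wins, at the corresponding price.

To check the equivalence, note that exchanging the bidders replaces $R$ by $1/R$, which has the same distribution. So we may assume $b_1\ge b_2$. Then bidder 2 wins exactly when $R=\alpha$ and $b_1<\alpha b_2$, and averaging the prices gives the payments in Definition~\ref{def:rand}. Besides~\eqref{eq:R}, the proof of the main theorem uses only that
\begin{equation}\label{eq:facts}
R\le\alpha\qquad\text{and}\qquad\E[R]=s\ge1 .
\end{equation}

\section{The price of anarchy for two bidders}

\subsection{Techniques and Intuition}

Let bidder 1 have the larger multiplier. The auction can make two kinds of mistake, and they are not alike. Bidder 1 may win a query that it hardly values, because its multiplier can be huge. It then pays at least $R$ times bidder 2's value, and its tCPA constraint converts that payment into welfare. Bidder 2 has no advantage from its multiplier, so it wins only queries that it values at least $1/\alpha$ times as much as bidder 1 does. Its wins are therefore good enough as they stand, and we never have to look at what it pays.

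\subsection{Bounding the PoA}

\begin{theorem}\label{thm:main}
For two bidders and all $\alpha\ge1$ and $p\in(0,\frac12]$, the PoA of $\rand(\alpha,p)$ is at most $\max\{\alpha,1+1/s\}$. In particular, for $p=\frac25$ and $1\le\alpha\le\alpha^*=\frac{1+\sqrt{85}}6$, it is at most
\[
1+\frac1s=\frac{2\alpha+6+\frac2\alpha}{2\alpha+1+\frac2\alpha},
\]
which is approximately $1.896$ at $\alpha=\alpha^*$.
\end{theorem}

\begin{proof}
Fix an equilibrium, and name the bidders so that $\mu_1\ge\mu_2\ge1$. Run each auction as in~\eqref{eq:R}, and give a query with values $v_1,v_2$ the credit
\[
C=\begin{cases}
v_1+(\text{price paid})/s&\text{if bidder 1 wins,}\\
\alpha v_2&\text{if bidder 2 wins.}
\end{cases}
\]
For every outcome of $R$,
\begin{equation}\label{eq:credit}
C\ge v_1\qquad\text{and}\qquad C\ge Rv_2/s .
\end{equation}
Indeed, if bidder 1 wins, the price is $R\mu_2v_2\ge Rv_2$. If bidder 2 wins, then $\mu_1v_1\le R\mu_2v_2$, so both $v_1$ and $Rv_2/s$ are at most $Rv_2\le C$.

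Since $\E[R]=s$, taking expectations in~\eqref{eq:credit} gives $\E[C]\ge\max\{v_1,v_2\}$. Sum over the queries and apply bidder 1's tCPA constraint:
\[
\opt\;\le\;\lw(1)+\frac{\spend(1)}s+\alpha\,\lw(2)\;\le\;\Bigl(1+\frac1s\Bigr)\lw(1)+\alpha\,\lw(2).
\]
This proves the general bound. For $p=\frac25$ and $\alpha\le\alpha^*<\frac{11}6$ we have $s=\frac15(2\alpha+1+\frac2\alpha)\le\frac65$, so $1+1/s\ge\frac{11}6>\alpha$.
\end{proof}

Like the proof in~\cite{Meh22}, this one does not use that the bidders best-respond. Unlike that proof, it does use that each bidder has the same multiplier on all queries. This is part of the definition of equilibrium in~\cite{Meh22}, so the theorem is obtained in full.

\subsection{A tight example}

The following example is from~\cite[Theorem~2]{Meh22}. We include it because~\eqref{eq:R} makes it quick to verify.

\begin{theorem}\label{thm:tight}
For two bidders and all $\alpha\ge1$ and $p\in(0,\frac12]$, the PoA of $\rand(\alpha,p)$ is at least $1+1/s$.
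\end{theorem}

\begin{proof}
Let $0<\epsilon<1/s$. On two queries, bidder 1 has values $(1,\epsilon)$ and bidder 2 has values $(0,1/s)$. Take $\mu_1=2\alpha/\epsilon$ and $\mu_2=1$. Bidder 1 always wins both queries and spends $\E[R]/s=1$, so it meets its constraint and has nothing more to gain. Whatever bidder 2 bids, each win of the second query costs it $2\alpha/R\ge2>1/s$, so it has no feasible gain either. In this equilibrium $\lw=1+\epsilon$ and $\opt=1+1/s$. Let $\epsilon\to0$.
\end{proof}

\subsection{A better constant}

With $p=\frac12$ and $\alpha=1.84$, Theorem~\ref{thm:main} already gives a PoA of at most $1.84$. We can do better by treating nearly equal multipliers separately.

\begin{theorem}\label{thm:better}
For two bidders, the PoA of $\rand(1+\sqrt2,\frac12)$ is exactly $\rho=1+1/\sqrt2$.
\end{theorem}

\begin{proof}
Here $s=\sqrt2$ and $\rho=1+1/s=\alpha/\sqrt2$, so Theorem~\ref{thm:tight} gives the lower bound. For the upper bound, fix an equilibrium with $m=\mu_1/\mu_2\ge1$.

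Suppose $m\ge\sqrt2$. When bidder 2 wins, both $v_1\le Rv_2/m$ and $Rv_2/s$ are at most $\rho v_2$. Hence~\eqref{eq:credit} still holds if such a win is credited $\rho v_2$ instead of $\alpha v_2$. Summing as before gives $\opt\le\rho\,\lw$.

Suppose $m<\sqrt2$, and consider a query whose larger value is $v>0$. Since $m<\alpha$, a bidder with value $v$ is outbid, if at all, by a factor less than $\alpha$. It therefore wins with probability at least $\frac12$. The other bidder can win only if its value is at least $v/(m\alpha)>v/4$. So the query yields expected value at least $\frac58v$, and $\opt\le\frac85\lw\le\rho\,\lw$.
\end{proof}

\section{The impossibility result for many bidders}

\subsection{Intuition}

As in~\cite{Meh22}, a crowd of bidders uses the surplus from uncontested queries to outbid the bidder who ought to win a contested one. Three choices shorten the argument. The whole crowd places the same bid on a single contested query, so anonymity is needed only at ties. The displaced bidder is given an approximate best response from the start. Finally, we fix the crowd's bids first and then choose its values so that its constraints are tight, which leaves it no room to deviate.

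\subsection{Truthfulness and Anonymity}

Fix the other bids, and let $x(z)$ be a bidder's probability of winning with bid $z$. As in~\cite{Meh22}, an auction is \emph{truthful} if $x$ is nondecreasing and the expected payment is given by Myerson's formula $zx(z)-\int_0^zx(t)\,dt$~\cite{Mye81}. It is \emph{anonymous} if permuting the bids permutes the winning probabilities in the same way. These definitions immediately give three facts.
\begin{itemize}
\item[(a)] The expected payment lies between $0$ and $zx(z)$.
\item[(b)] Raising the bid from $z$ to $z'$ raises the expected payment by at least $z\,(x(z')-x(z))$.
\item[(c)] If $\ell$ bidders place the same bid, they have the same expected payment and the same winning probability, which is at most $1/\ell$.
\end{itemize}

\subsection{Proving the bound}

\begin{theorem}\label{thm:many}
Let $\Delta>0$, $\gamma\ge0$ and $k\ge2$. For every anonymous truthful auction for $k+1$ bidders, there is an instance with $\opt>0$ and a $(\Delta,\gamma)$-equilibrium in which $\lw\le\bigl(\frac12+\frac4{\sqrt k}\bigr)\opt$.
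\end{theorem}

\begin{proof}
Put $g=1+\gamma$ and $\eta=1/\sqrt k$. Let $\pi(z)$ and $c(z)$ be the winning probability and expected payment for a bid of $z$ when all other bids are $0$. If $\pi$ is identically $0$, take a single query that only one bidder values. Then any multipliers form an equilibrium with $\lw=0$. Otherwise $\pi$ increases to a positive limit, and so $c(z)/z=\pi(z)-\frac1z\int_0^z\pi(t)\,dt\to0$ as $z\to\infty$. We can therefore fix $Z$ such that
\[
H:=Z\pi(Z)>0\qquad\text{and}\qquad c(Z)\le\eta H/k .
\]

\medskip\noindent{\bf The instance.}
The bidders are $A_1,\dots,A_k,B$ and the queries are $q_0,\dots,q_k$. Each $A_i$ has multiplier $\mu$, to be chosen below, value $Z/\mu$ for $q_i$, and value $u=H/\mu$ for $q_0$. Its bids are thus $Z$ and $H$, whatever $\mu$ is. Bidder $B$ has value $V=H/((1+\eta)g)$ for $q_0$. All other values are $0$.

\medskip\noindent{\bf Bidder $B$.}
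The multiplier $1$ is feasible by (a), and smaller multipliers win no more. So we can give $B$ a feasible multiplier of at least $1$ from which every feasible deviation gains less than $\Delta$. Let $y$ be its probability of winning $q_0$. By (c), a bid of $H$ would win with probability at most $\frac1{k+1}$, so by (a) and (b), $B$ pays at least $H(y-\frac1{k+1})$. Feasibility gives
\[
H\Bigl(y-\frac1{k+1}\Bigr)\le gVy=\frac{Hy}{1+\eta},
\qquad\text{so}\qquad y\le\frac{1+\eta}{\eta(k+1)}\le2\eta .
\]

\medskip\noindent{\bf Bidders $A_i$.}
By (c), they all win $q_0$ with the same probability $w\le1/k$, and they all have the same total spend $S$. By (a), $S\le c(Z)+wH\le(1+\eta)H/k$. Neither $w$ nor $S$ depends on $\mu$, and $\lw(A_i)=(1+w)u$.

If $S>0$, choose $\mu$ so that $S=g\,\lw(A_i)$. Then $\mu=g(1+w)H/S\ge gk/(1+\eta)>g$, and
\begin{equation}\label{eq:ku}
ku\le(1+\eta)H/g=(1+\eta)^2V .
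\end{equation}
A deviation that gains value $\delta>0$ must raise the multiplier. By (b) it adds at least $\mu\delta>g\delta$ to the spend, so it is infeasible.

If $S=0$, choose $\mu\ge1$ so large that~\eqref{eq:ku} holds and the total $(Z+H)/\mu$ of $A_i$'s values is less than $\Delta$. In both cases we have a $(\Delta,\gamma)$-equilibrium.

\medskip\noindent{\bf Welfare.}
We have $\lw=k(1+w)u+yV\le ku+u+2\eta V$. Giving each $q_i$ to $A_i$ and $q_0$ to $B$ shows that $\opt\ge ku+V$. By~\eqref{eq:ku},
\[
\frac{\lw}{\opt}\le\frac{ku}{ku+V}+\frac1k+2\eta
\le\frac{(1+\eta)^2}{(1+\eta)^2+1}+3\eta\le\frac12+4\eta .\qedhere
\]
\end{proof}

\begin{thebibliography}{DMMZ21}

\bibitem[AB20]{AB20}
Amine Allouah and Omar Besbes.
\newblock Prior-independent optimal auctions.
\newblock {\em Management Science}, 66(10):4417--4432, 2020.

\bibitem[ABB$^+$24]{Survey24}
Gagan Aggarwal, Ashwinkumar Badanidiyuru, Santiago~R. Balseiro, et~al.
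\newblock Auto-bidding and auctions in online advertising: A survey.
\newblock {\em ACM SIGecom Exchanges}, 22(1), 2024. arXiv:2408.07685.

\bibitem[ABM19]{ABM19}
Gagan Aggarwal, Ashwinkumar Badanidiyuru, and Aranyak Mehta.
\newblock Autobidding with constraints.
\newblock In {\em Web and Internet Economics (WINE)}, pages 17--30, 2019.

\bibitem[DL14]{DL14}
Shahar Dobzinski and Renato Paes~Leme.
\newblock Efficiency guarantees in auctions with budgets.
\newblock In {\em Automata, Languages, and Programming (ICALP)}, pages 392--404, 2014.

\bibitem[DMMZ21]{DMMZ21}
Yuan Deng, Jieming Mao, Vahab Mirrokni, and Song Zuo.
\newblock Towards efficient auctions in an auto-bidding world.
\newblock In {\em Proceedings of the Web Conference}, pages 3965--3973, 2021.

\bibitem[LMP23]{LMP23}
Christopher Liaw, Aranyak Mehta, and Andres Perlroth.
\newblock Efficiency of non-truthful auctions in auto-bidding: The power of randomization.
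\newblock In {\em Proceedings of the ACM Web Conference}, 2023. arXiv:2207.03630.

\bibitem[LMZ23]{LMZ23}
Christopher Liaw, Aranyak Mehta, and Wennan Zhu.
\newblock Efficiency of non-truthful auctions in auto-bidding with budget constraints.
\newblock arXiv:2310.09271, 2023.

\bibitem[Meh22]{Meh22}
Aranyak Mehta.
\newblock Auction design in an auto-bidding setting: Randomization improves efficiency beyond {VCG}.
\newblock In {\em Proceedings of the ACM Web Conference}, pages 173--181, 2022. arXiv:2204.10956.

\bibitem[Mye81]{Mye81}
Roger Myerson.
\newblock Optimal auction design.
\newblock {\em Mathematics of Operations Research}, 6(1):58--73, 1981.

\end{thebibliography}

\end{document}
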